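# On the Minimax Error of Classifying Independent and Non-Identically Distributed Features with One Training Vector per Label

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the limiting minimax error probability of classifying feature vectors with independent but non-identically distributed elements when each label has one training vector. Let the number of labels be even. Let the averaged feature distributions, on an alphabet of size $K\to\infty$, be a small distance $\epsilon$ apart in $\ell_1$. The error then has three phases in the vector length $n$. It is at chance level below the order $\max\{K^{1/2}\epsilon^{-2},K^{2/3}\epsilon^{-4/3}\}$, which is the sample complexity of the i.i.d. problem. Above this order it tends to exactly $1/4$. It drops to zero at $n=2K/(\pi\epsilon^2)$, and this constant is sharp as $\epsilon\to0$. For a fixed alphabet and element-wise separation, the limiting error is a staircase function of the separation, whose top step is again $1/4$. For an odd number $M$ of labels, $1/4$ is replaced by $1/4-1/(12M)$.

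## I. Introduction

### A. Background

Shahrivari and Zlatanov [1] studied feature vectors with independent but non-identically distributed (i.non-i.d.) elements. Their classifier selects the label with the nearest empirical distribution. If the feature distributions, averaged over the $n$ positions, stay a fixed distance apart, its error vanishes as $n\to\infty$, even with one training vector per label.

We ask what a single training vector is worth in general. When the error cannot be made to vanish, what is the smallest error that can be guaranteed, and where does the change occur?

### B. Motivation

*1) One Training Vector per Label:* In high dimension, differences in spread can mislead the nearest neighbour rule [3]. The corrections in [4]–[6] restore consistency, but assume at least two training vectors per label. One vector can suffice under a sparse location-shift model [7].

Bleakley and Ramdas [2] showed that one example per label always beats chance. For two labels, their kernel rule has error $1/2-\mathrm{MMD}^2/4$, where MMD is the maximum mean discrepancy. This advantage is small when the separation is small. These results do not identify the minimax error for i.non-i.d. features.

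*2) Large Alphabets:* Classification of i.i.d. sequences over growing alphabets was studied in [8]–[10]. For two labels at $\ell_1$ distance $\epsilon$, the necessary and sufficient length has order [10], [11]

$$n_0=\max\{K^{1/2}\epsilon^{-2},\,K^{2/3}\epsilon^{-4/3}\}.$$

For i.non-i.d. elements and the same separation, the bound in [1] requires $n$ of order $K^2\epsilon^{-2}\log K$. Garg *et al.* [12] showed that, with one draw per position, learning the averaged distribution takes $\Theta(K/\epsilon^2)$ positions and testing its uniformity takes $\Omega(K)$. This might suggest that one vector is useless at sublinear lengths. We show that it classifies three quarters of the test vectors correctly as soon as $n\gg n_0$.

### C. Contributions

- We show that the ambiguity left by one training vector per label always forms a disjoint union of stars on the labels. Optimizing over the stars gives the constant $1/4$.
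- For fixed alphabets, we find the limiting minimax error at all but finitely many separations. One classifier, which does not know the separation, attains it.
- For growing alphabets, we prove the three-phase law. Its second threshold, $2K/(\pi\epsilon^2)$, is the length at which $\epsilon$ equals the asymptotic minimax $\ell_1$ risk $\sqrt{2K/(\pi n)}$ of learning a distribution [13]. Vanishing classification error therefore costs as much as learning, including the constant.

Several ingredients are borrowed. Comparing two vectors through their distances to other vectors is the idea of [5]. Our symbol weights are a form of flattening [14]. Point masses that imitate a spread distribution appear in the lower bound of [12]. The chance-level converse adapts constructions from [15] and [16].

Sec. II formulates the problem. Sec. III presents the classifiers and proves their optimality. Sec. IV evaluates the results on examples, and Sec. V concludes.

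## II. Problem Formulation

The label $X$ is uniform on $\{1,\dots,M\}$, and the alphabet is $\mathcal Y=\{1,\dots,K\}$, with $M,K\ge2$. A *model* assigns to each label $i$ a product distribution $P_i=\prod_{k=1}^n p_{ik}$ on $\mathcal Y^n$. The classifier observes independent training vectors $V_i\sim P_i$, $1\le i\le M$, and a fresh vector $V_0\sim P_X$. It may randomize, and its error probability is $\mathbb P_{\rm e}=\Pr\{\hat X\ne X\}$.

Define

$$\bar P_i=\frac1n\sum_k p_{ik},\qquad \delta_{ij}=\frac1n\sum_k\|p_{ik}-p_{jk}\|_2^2 .$$

We consider two classes of models:

$$\mathcal P_\epsilon=\{\|\bar P_i-\bar P_j\|_1\ge\epsilon\ \text{ for all } i\ne j\},\qquad \mathcal C_\Delta=\{\delta_{ij}\ge\Delta\ \text{ for all } i\ne j\}.$$

The first uses the averaged distributions of [1]. The second also admits labels with equal averages. For a class $\mathcal A$, let $\mathsf R(\mathcal A)=\inf_{\hat X}\sup_{\mathcal A}\mathbb P_{\rm e}$, with $\mathsf R(\emptyset)=0$.

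For an integer $g\ge0$, let

$$e_M(g)=\frac1M\max\Big\{\sum_{b=1}^{g'}\Big(1-\frac1{m_b}\Big):\ g'\le g,\ \ m_b\in\{2,3,\dots\},\ \ \sum_b m_b\le M\Big\}.\tag{1}$$

The sum increases if a part is enlarged, if a part $m\ge4$ is split into $2$ and $m-2$, or if two $3$'s are replaced by three $2$'s. Together with concavity, this shows that for $1\le g\le M/2$ the maximum is attained by $g$ nearly equal parts with sum $M$. The largest value is

$$e_M:=e_M(\lfloor M/2\rfloor)=\begin{cases}1/4,&M\text{ even},\\ 1/4-1/(12M),&M\text{ odd}.\end{cases}$$

## III. The Proposed Classifiers and Their Performance

We use two known results. Throughout, $G$ is a standard normal variable.

*Bounded differences* [17]. Suppose a function $f$ of $m$ independent variables changes by at most $b$ when one variable changes. Then $\operatorname{Var}f\le mb^2/4$, and $\Pr\{f\le\mathbb Ef-u\}\le \exp(-2u^2/(mb^2))$ for $u>0$.

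*Mean central limit theorem* [18]. If $\xi_k$ are independent and centred, with total variance $\sigma^2>0$, the Wasserstein-1 distance between $\sum_k\xi_k$ and $\sigma G$ is at most $\sum_k\mathbb E|\xi_k|^3/\sigma^2$. Consequently, if $N$ is a sum of independent Bernoulli variables, with mean $\lambda$ and variance $\sigma^2$, and $f$ is $\Lambda$-Lipschitz, then

$$|\mathbb Ef(N)-\mathbb Ef(\lambda+\sigma G)|\le\Lambda.\tag{2}$$

### A. The Proposed Classifiers

The first classifier retains label $j$ if $V_0$ and $V_j$ have nearly the same distance to every other training vector.

**Proposition 1 (profile rule).** *Given a symmetric function $\rho$ of two vectors and a tolerance $\tau>0$, form the list*

$$\mathcal L=\big\{j:\ |\rho(V_0,V_l)-\rho(V_j,V_l)|\le2\tau\ \text{ for all } l\in\{1,\dots,M\}\setminus\{j\}\big\}.$$

*Output a uniformly random element of $\mathcal L$, or any label if $\mathcal L$ is empty.*

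The second classifier modifies the $\ell_1$ rule of [1] so as to cancel the noise in the test vector. For every $\eta>0$, there is $h\in C_c^\infty(\mathbb R)$ with

$$\sup_x\Big|\mathbb E\big[|x-G|+h(x-G)\big]-|x|\Big|\le\eta.\tag{3}$$

Indeed, $|x|-\mathbb E|x-G|$ belongs to $C_0(\mathbb R)$, and the functions $\mathbb Eh(\cdot-G)$ are dense in $C_0(\mathbb R)$ by the Hahn–Banach theorem. To see the latter, note that a finite signed measure annihilating them has zero convolution with the Gaussian density, and hence zero Fourier transform.

Put $F_s(x)=|x|+s\,h(x/s)$ for $s>0$, and $F_0(x)=|x|$. This function is $\Lambda$-Lipschitz in each of $x$ and $s$, where

$$\Lambda=1+\sup_u|h'(u)|+\sup_u|h(u)-uh'(u)|.$$

For vectors $A$ and $B$, let $N_y(A)$ count the occurrences of $y$ in $A$, and let

$$s_y(A,B)=\sqrt{\tfrac12\,\#\{k:\text{ exactly one of }A_k,B_k\text{ equals }y\}}.$$

**Proposition 2 (corrected $\ell_1$ rule).** *Let $T(A,B,Z)=\sum_yT_y$, where, with $s=s_y(A,B)$,*

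$$T_y=F_s\big(N_y(B)-N_y(Z)\big)-F_s\big(N_y(A)-N_y(Z)\big)+2\Lambda\big(|s-s_y(A,Z)|-|s-s_y(B,Z)|\big).$$

*Output the label $i$ with $T(V_i,V_j,V_0)>0$ for all $j\neq i$, or any label if there is none.*

Since $T(A,B,Z)=-T(B,A,Z)$, at most one label qualifies.

### B. Upper and Lower Bounds on the Error Probability

**Lemma 1.** *Let $(a_{ij})$ be a symmetric $M\times M$ matrix with*

$$2a_{ij}-a_{ii}-a_{jj}>16\tau\quad\text{for all } i\ne j.\tag{4}$$

*Let $\mathcal B$ be the event that $|\rho-a_{ij}|>\tau$ for some two of $V_0,\dots,V_M$, where $i$ and $j$ are their labels. Let $I$ be the set of labels $i$ such that $|a_{ii}-a_{ij}|\le4\tau$ for some $j\ne i$. Then the profile rule satisfies*

$$\mathbb P_{\rm e}\le e_M(|I|)+\Pr\{\mathcal B\}\le e_M+\Pr\{\mathcal B\}.$$

*Proof.* Write $i\to j$ if $j\ne i$ and $|a_{il}-a_{jl}|\le4\tau$ for all $l\ne j$. If $X=i$ and $\mathcal B$ does not occur, then

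$$i\in\mathcal L\subseteq\{i\}\cup\{j:i\to j\}.\tag{5}$$

Taking $l=i$ shows that $i\to j$ implies $|a_{ii}-a_{ij}|\le4\tau$, and hence $i\in I$.

No label has two incoming arrows. If $i\to j$ and $l\to j$ with $i\ne l$, then

$$|a_{il}-a_{ii}|\le|a_{li}-a_{ji}|+|a_{ij}-a_{ii}|\le8\tau.$$

Likewise $|a_{il}-a_{ll}|\le8\tau$, which contradicts (4).

No label has both an incoming and an outgoing arrow. Suppose $i\to j\to l$. If $l=i$, then $|a_{ij}-a_{jj}|\le4\tau$. Otherwise,

$$|a_{ij}-a_{jj}|\le|a_{ji}-a_{li}|+|a_{il}-a_{jl}|+|a_{jl}-a_{jj}|\le12\tau.$$

Since also $|a_{ij}-a_{ii}|\le4\tau$, both cases contradict (4).

Thus the arrows form vertex-disjoint stars, directed away from centres that lie in $I$. By (5), outside $\mathcal B$ only a centre can be misclassified. The centre of a star with $m$ vertices is misclassified with probability at most $1-1/m$. Averaging over $X$ and using (1) completes the proof. ∎

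Conversely, any collection of stars can be forced on every classifier.

**Lemma 2.** *Partition the labels into groups $\mathcal G_1,\dots,\mathcal G_g$, and let $Q_1,\dots,Q_g$ be product distributions, possibly random. Given these, draw independent vectors $V_i\sim Q_b$ for $i\in\mathcal G_b$. Independently, choose a uniform centre $J_b\in\mathcal G_b$ in each group. Set $P_{J_b}=Q_b$, and let every other $P_i$ be the point mass at $V_i$. Then, for any class $\mathcal A$,*

$$\mathsf R(\mathcal A)\ge\frac1M\sum_b\Big(1-\frac1{|\mathcal G_b|}\Big)-\Pr\{(P_1,\dots,P_M)\notin\mathcal A\}.$$

*Proof.* Given the model and the centres, the $V_i$ are independent with laws $P_i$, so they serve as training vectors. The events $\{X=J_b\}$ are disjoint, and each has probability $1/M$.

Conditionally on $\{X=J_b\}$, the vector $V_0$ is a fresh draw from $Q_b$, and the law of $(V_0,\dots,V_M)$ does not depend on $J_b$. Hence $X$ is uniform on $\mathcal G_b$ and independent of the data, and every classifier errs with probability at least $1-1/|\mathcal G_b|$. Finally, the error averaged over the random model is at most $\sup_{\mathcal A}\mathbb P_{\rm e}$ plus the probability that the model is outside $\mathcal A$. ∎

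### C. The Minimax Error for a Fixed Alphabet

The separation limits the number of stars. Let $\Delta_g$ be the supremum of those $\Delta$ for which there are jointly distributed random probability vectors $q_1,\dots,q_g$ on $\mathcal Y$ with

$$\mathbb E\big(1-\|q_b\|_2^2\big)\ge\Delta\ \text{ for all } b,\qquad \mathbb E\|q_b-q_{b'}\|_2^2\ge\Delta\ \text{ for all } b\ne b'.\tag{6}$$

Clearly $1-1/K=\Delta_1\ge\Delta_2\ge\cdots$.

**Theorem 1.** *Fix $M$, $K$, and $\Delta>0$. Suppose that $\Delta$ equals none of $\Delta_1,\dots,\Delta_{\lfloor M/2\rfloor}$, and that exactly $g$ of these numbers exceed $\Delta$. Then*

$$\lim_{n\to\infty}\mathsf R(\mathcal C_\Delta)=e_M(g).$$

*The limit is attained by the profile rule with the normalized Hamming distance and $\tau=n^{-1/3}$. Moreover, for all $M,K,n,\Delta$ and any $\tau<\Delta/16$, the rule with this distance satisfies, on $\mathcal C_\Delta$,*

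$$\mathbb P_{\rm e}\le e_M+M(M+1)\exp(-2n\tau^2).\tag{7}$$

*Proof.* The expected distance between independent vectors with labels $i$ and $j$ is $a_{ij}=1-\frac1n\sum_k\langle p_{ik},p_{jk}\rangle$. Therefore $2a_{ij}-a_{ii}-a_{jj}=\delta_{ij}\ge\Delta$. Hoeffding's inequality gives $\Pr\{\mathcal B\}\le M(M+1)\exp(-2n\tau^2)$, and Lemma 1 yields (7).

Next, let $i\in I$ and choose $j\ne i$ with $|a_{ii}-a_{ij}|\le4\tau$. Then $\Delta\le2a_{ij}-a_{ii}\le a_{ii}+8\tau$. Hence, for a uniformly random position $k$, the vectors $(p_{ik})_{i\in I}$ satisfy (6) with $\Delta-8\tau$ in place of $\Delta$. If $g<\lfloor M/2\rfloor$, then $\Delta_{g+1}<\Delta-8\tau$ for large $n$, so $|I|\le g$. Lemma 1 now gives the upper bound $e_M(g)+o(1)$ in all cases.

For the lower bound, assume $g\ge1$. Choose a law satisfying (6) with strict inequalities, and draw $(q_{1k},\dots,q_{gk})$ from it independently for each $k$. Apply Lemma 2 with $Q_b=\prod_kq_{bk}$ and with groups attaining (1).

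Given the centres, the terms $\|p_{ik}-p_{jk}\|_2^2$ are bounded and i.i.d. in $k$. If $i,j\in\mathcal G_b$, their mean is $\mathbb E(1-\|q_b\|_2^2)$ when one of the labels is the centre, and twice that otherwise. If $i\in\mathcal G_b$ and $j\in\mathcal G_{b'}$ with $b\ne b'$, their mean is at least $\mathbb E\|q_b-q_{b'}\|_2^2$, by Jensen's inequality. All these means exceed $\Delta$, so the model lies in $\mathcal C_\Delta$ with probability tending to one. ∎

**Corollary 1.** *For $g\ge2$,*

$$\frac23\Big(1-\frac1K\Big)<\Delta_g\le\min\Big\{\frac{2g}{3g-1}\Big(1-\frac1K\Big),\ \frac23\Big\},$$

*with equality on the right if $K\le2g$ or $K\ge3g$. In particular, $\mathsf R(\mathcal C_\Delta)\to e_M$ for every $M$ whenever $0<\Delta\le\frac23(1-1/K)$.*

*Proof.* See Appendix A. ∎

### D. The Minimax Error for a Growing Alphabet

Let $n_1=2K/(\pi\epsilon^2)$. For $\epsilon\le1$, we have $n_1/n_0\to\infty$ as $K\to\infty$.

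**Theorem 2.** *Fix $M\ge2$ and $\gamma\in(0,1)$. There is $\epsilon_0>0$ such that the following statements hold along every sequence $(n,K,\epsilon)$ with $K\to\infty$ and $0<\epsilon\le\epsilon_0$.*

*(a) If $n/n_0\to0$, then $\mathsf R(\mathcal P_\epsilon)\to1-1/M$.*

*(b) If $n/n_0\to\infty$ and $n\le(1-\gamma)n_1$, then $\mathsf R(\mathcal P_\epsilon)\to e_M$.*

*(c) If $n\ge(1+\gamma)n_1$, then $\mathsf R(\mathcal P_\epsilon)\le M\exp(-c\,n\epsilon^2)\to0$, where $c>0$ depends only on $\gamma$.*

*Proof.* We take $\epsilon_0\le1/4$ and reduce it when needed. Part (a) is proved in Appendix B.

**Proof of (c).** We use the corrected $\ell_1$ rule. Let $X=i$, fix $j\ne i$, and put $(A,B,Z)=(V_i,V_j,V_0)$. Fix a symbol $y$ and omit it from the notation for $N$ and $s$. Let $\lambda=n\bar P_i(y)$ and $\sigma^2\le\lambda$ be the common mean and variance of $N(A)$ and $N(Z)$.

A sum $D$ of independent Bernoulli variables with mean $m>0$ satisfies

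$$\mathbb E|\sqrt D-\sqrt m|\le\mathbb E|D-m|/\sqrt m\le1,$$

and the left side is zero if $m=0$. The count defining $s(A,Z)$ is such a sum, with mean $2\sigma^2$. The counts defining $s(A,B)$ and $s(B,Z)$ are such sums with equal means. Therefore

$$\mathbb E|s(A,Z)-\sigma|\le1,\qquad\mathbb E|s(A,B)-s(B,Z)|\le2.\tag{8}$$

Replacing $F_s$ by $F_\sigma$ in $T_y$ costs at most $2\Lambda|s-s(A,Z)|+2\Lambda|s(A,Z)-\sigma|$. The first of these terms is cancelled by the matching term in $T_y$. By (8),

$$\mathbb ET_y\ge\mathbb EF_\sigma\big(N(B)-N(Z)\big)-\mathbb EF_\sigma\big(N(A)-N(Z)\big)-6\Lambda.$$

By (2) and (3), for every real $x$,

$$\big|\mathbb EF_\sigma(x-N(Z))-|x-\lambda|\big|\le\eta\sigma+\Lambda.$$

Since $Z$ is independent of $A$ and $B$, we obtain

$$\begin{aligned}\mathbb ET_y&\ge\mathbb E|N(B)-\lambda|-\mathbb E|N(A)-\lambda|-2\eta\sigma-8\Lambda\\&\ge n|\bar P_j(y)-\bar P_i(y)|-\big(\sqrt{2/\pi}+2\eta\big)\sqrt{n\bar P_i(y)}-9\Lambda.\end{aligned}$$

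The last step uses Jensen's inequality for the first expectation and (2) for the second.

Now sum over $y$. We have $\sum_y\sqrt{n\bar P_i(y)}\le\sqrt{nK}$. The assumption on $n$ gives $\sqrt{2nK/\pi}\le n\epsilon/\sqrt{1+\gamma}$ and $K\le2n\epsilon^2$. Hence

$$\mathbb ET\ge n\epsilon\Big(1-\frac{1+\eta\sqrt{2\pi}}{\sqrt{1+\gamma}}-18\Lambda\epsilon\Big).$$

Choosing first $\eta$ and then $\epsilon_0$ small gives $\mathbb ET\ge c'n\epsilon$, with $c'>0$ depending only on $\gamma$.

Changing one of the $3n$ entries of $(A,B,Z)$ affects at most two terms $T_y$. In each of them, every count and every $s_y$ changes by at most one. Thus $T$ changes by at most $24\Lambda$, and bounded differences gives $\Pr\{T\le0\}\le\exp(-cn\epsilon^2)$. A union bound over $j$ proves (c).

**Lower bound in (b).** Let $g=\lfloor M/2\rfloor$ and $\beta=\gamma/(2M)$. Choose disjoint sets $E_1,\dots,E_g\subset\mathcal Y$ of size $\lfloor\beta K\rfloor$. Let $q_b$ be uniform on the $K'=K-\lfloor\beta K\rfloor$ symbols outside $E_b$. Apply Lemma 2 with $Q_b=q_b^{\otimes n}$ and with groups attaining $e_M$. It remains to check the separation, which we do given the centres.

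If $i\notin\mathcal G_b$ and $j\in\mathcal G_b$, then $\bar P_j(E_b)=0$, while $\bar P_i(E_b)\to\beta/(1-\beta)$ in probability. This suffices if $\epsilon_0\le\beta$.

Now let $i,j\in\mathcal G_b$. Let $f(n)$ be the expected $\ell_1$ distance between $q_b$ and the empirical distribution of $n$ draws from it. Jensen's inequality gives $\mathbb E\|\bar P_i-\bar P_j\|_1\ge f(n)$. It also shows that $f$ is nonincreasing, since an empirical distribution is the average of those of its subsamples of any given size. With $n'=\lfloor(1-\gamma)n_1\rfloor\ge n$, inequality (2) gives, for large $K$,

$$f(n)\ge f(n')\ge\sqrt{\frac{2(K'-1)}{\pi n'}}-\frac{K'}{n'}\ge\epsilon\sqrt{\frac{1-\gamma/2}{1-\gamma}}-\frac{2\epsilon^2}{1-\gamma}.$$

For small $\epsilon_0$, this exceeds $(1+c'')\epsilon$ for a constant $c''>0$. By bounded differences, $\|\bar P_i-\bar P_j\|_1$ has variance at most $2/n$, which is $o(\epsilon^2)$ because $n\gg n_0$. So the model lies in $\mathcal P_\epsilon$ with probability tending to one.

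**Upper bound in (b).** Let $S$ contain each position independently with probability $1/2$. The positions outside $S$ define the weights

$$W_y=1+\#\{(i,k):1\le i\le M,\ k\notin S,\ V_{ik}=y\},\qquad\|x\|_W^2=\sum_y\frac{x_y^2}{W_y}.$$

Let $N^S(V)$ be the vector of symbol counts of $V$ on $S$. Put $d=\min\{n,K\}$, and use the profile rule with

$$\rho(V,V')=\sqrt{d+\|N^S(V)-N^S(V')\|_W^2},\qquad\tau=\sqrt\kappa,\qquad\kappa=\frac{n^2\epsilon^2}{(n+K)\sqrt d}.$$

If $n\ge K$, then $\kappa\ge n/(2n_0)$. Otherwise, $\kappa\ge(n/n_0)^{3/2}/2$. Thus $\kappa\to\infty$. Also, $\kappa\sqrt d\le n\epsilon^2\le d$.

Fix any sequence of models in $\mathcal P_\epsilon$. We apply Lemma 1 conditionally on $\mathcal F=(S,W)$, which leaves the entries in $S$ independent with their original laws. Define

$$\mu_i=\sum_{k\in S}p_{ik},\qquad v_i=\mathbb E\big[\|N^S(V_i)-\mu_i\|_W^2\,\big|\,\mathcal F\big],\qquad a_{ij}=\sqrt{d+\|\mu_i-\mu_j\|_W^2+v_i+v_j}.$$

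Then $a_{ij}^2=\mathbb E[\rho^2\mid\mathcal F]$ for two of the vectors with labels $i$ and $j$, including when $i=j$. Below, $C$ depends only on $M$, and $O_P$ denotes boundedness in probability.

*Step 1: The weights.* Let $\lambda_y=\sum_{i,k}p_{ik}(y)$. The contribution to $W_y$ of the label maximizing $\bar P_i(y)$ is a sum of independent Bernoulli variables with mean $m\ge\lambda_y/(2M)$. By the Chernoff bound, it is below $m/2$ with probability at most $\exp(-m/8)$. Hence

$$\mathbb EW_y^{-r}\le\frac{C}{(1+\lambda_y)^{r}}\ \ (r=1,2,4),\qquad\mathbb EW_y\le1+\lambda_y,\qquad\sum_y\frac{\lambda_y}{1+\lambda_y}\le Md.\tag{9}$$

In particular, $v_i\le\sum_y\lambda_y/W_y=O_P(d)$.

*Step 2: The fluctuations of $\rho$.* Fix two of the vectors, with labels $i$ and $j$, and put $u=\mu_i-\mu_j$. Their count difference is $u+\sum_l\omega_l$. Here the $2|S|$ vectors $\omega_l$ are conditionally independent, and each is, up to sign, the centred indicator vector of one entry. Let $\pi_l$ be the law of that entry, so that $\sum_l\pi_l(y)\le2\lambda_y$. Conditionally on $\mathcal F$, for $l\ne l'$,

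$$\mathbb E\langle u,\omega_l\rangle_W^2\le\sum_y\frac{\pi_l(y)u_y^2}{W_y^2},\qquad\mathbb E\langle\omega_l,\omega_{l'}\rangle_W^2\le\sum_y\frac{\pi_l(y)\pi_{l'}(y)}{W_y^2},\qquad\mathbb E\|\omega_l\|_W^4\le2\sum_y\frac{\pi_l(y)}{W_y}.$$

The last bound uses $\|\omega_l\|_W^2\le2$. Expanding $\rho^2$ gives a constant and three sums of these types, each with uncorrelated terms. Therefore

$$\operatorname{Var}(\rho^2\mid\mathcal F)\le C\sum_y\Big(\frac{\lambda_yu_y^2}{W_y^2}+\frac{\lambda_y^2}{W_y^2}+\frac{\lambda_y}{W_y}\Big).\tag{10}$$

By (9), the last two terms sum to $O_P(d)$. The first needs care, because $u$ and $W$ both depend on $S$.

Write $u=\bar u+\zeta$, where $\bar u=\frac n2(\bar P_i-\bar P_j)$. Each $\zeta_y$ is a sum of the numbers $(p_{ik}(y)-p_{jk}(y))/2$ with independent random signs, so $\mathbb E\zeta_y^4\le\lambda_y^2$. The Cauchy–Schwarz inequality and (9) give

$$\mathbb E\|\zeta\|_W^2\le Cd,\qquad\mathbb E\sum_y\frac{\lambda_y\zeta_y^2}{W_y^2}\le Cd.$$

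Let $H=\sum_y\bar u_y^2/(1+\lambda_y)$, which is deterministic. By (9), $\mathbb E\sum_y\lambda_y\bar u_y^2/W_y^2\le CH$. Moreover,

$$H^2\le\|\bar u\|_W^2\sum_y\frac{\bar u_y^2W_y}{(1+\lambda_y)^2},$$

and the last sum has mean at most $H$. Thus $H\le O_P(1)\|\bar u\|_W^2\le O_P(1)(\|u\|_W^2+d)$.

It follows that (10) is at most $O_P(1)\,a_{ij}^2$. Since $|\rho-a_{ij}|\le|\rho^2-a_{ij}^2|/a_{ij}$, Chebyshev's inequality gives $\Pr\{\mathcal B\mid\mathcal F\}=O_P(1/\kappa)$. Hence $\Pr\{\mathcal B\}\to0$.

*Step 3: Condition (4).* Let $i\ne j$. Jensen's inequality gives $\mathbb E\|u\|_1\ge n\epsilon/2$, and bounded differences gives $\operatorname{Var}\|u\|_1\le n=o(n^2\epsilon^2)$. So, with probability tending to one, $\|u\|_1\ge n\epsilon/4$, and then

$$D:=\|u\|_W^2\ge\frac{\|u\|_1^2}{\sum_yW_y}\ge\frac{n^2\epsilon^2}{16(K+Mn)}\ge D_0:=\frac{\kappa\sqrt d}{16M}.$$

Put $x=d+v_i+v_j=O_P(d)$. Since $a_{ii}+a_{jj}\le2\sqrt x$ and $D_0\le d$,

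$$2a_{ij}-a_{ii}-a_{jj}\ge2\big(\sqrt{x+D_0}-\sqrt x\big)\ge\frac{D_0}{\sqrt{x+d}}=\frac{\kappa}{16M\sqrt{1+x/d}}.$$

This exceeds $16\sqrt\kappa$ with probability tending to one. Lemma 1 gives $\mathbb P_{\rm e}\le e_M+o(1)$. The sequence of models was arbitrary, so the bound is uniform over $\mathcal P_\epsilon$. ∎

## IV. Numerical Examples

The values in this section are exact evaluations of the theorems.

### A. Binary Features

For $K=2$, we have $\Delta_g=g/(3g-1)$ for all $g$. The limiting minimax errors are as follows.

| | $0<\Delta<3/8$ | $3/8<\Delta<2/5$ | $2/5<\Delta<1/2$ | $\Delta>1/2$ |
|---|---|---|---|---|
| $M=2$ | $1/4$ | $1/4$ | $1/4$ | $0$ |
| $M=3$ | $2/9$ | $2/9$ | $2/9$ | $0$ |
| $M=4$ | $1/4$ | $1/4$ | $3/16$ | $0$ |
| $M=6$ | $1/4$ | $2/9$ | $5/36$ | $0$ |

Since $e_M(g)\le g/M$, the staircase approaches a single jump from $1/4$ to $0$ at $\Delta=1/3$ as $M$ grows.

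For comparison, suppose that the labels differ only by permutations of the positions. The empirical distribution of $V_0$ is then independent of $X$, so the rule of [1] has error $1-1/M$. For $M=2$, the rule of [2], with the fraction of agreeing positions as its kernel, has error $1/2-\delta_{12}/4$. The profile rule has limiting error at most $1/4$ at every fixed positive separation.

### B. Polynomially Growing Alphabets

Let $K=\lceil n^m\rceil$, the growth considered in [1], and fix a small $\epsilon$. By Theorem 2, the minimax error tends to $0$ for $0<m<1$, to $e_M$ for $1\le m<3/2$, and to $1-1/M$ for $m>3/2$. For two labels with i.i.d. elements, the error vanishes for all $m<3/2$ [10]. The middle phase is therefore caused by the non-identical distributions.

## V. Conclusion

With one training vector per label, i.non-i.d. features have a wide regime between guessing and reliable classification. In this regime the minimax error tends to $1/4$ for even $M$, and to $1/4-1/(12M)$ for odd $M$. The regime begins at the i.i.d. sample complexity and ends at the sample complexity of learning. We have not determined the error at the transitions themselves, the sharp second threshold when $\epsilon$ is not small, or a closed form for $\Delta_g$ when $2g<K<3g$.

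## Appendix

### A. Proof of Corollary 1

Suppose (6) holds. Put $w=\frac1g\sum_b\mathbb E\|q_b\|_2^2\le1-\Delta$ and $\bar q=\frac1g\sum_bq_b$. Averaging over pairs, as in the Plotkin bound, gives

$$\Delta\le\frac1{g(g-1)}\sum_{b\ne b'}\mathbb E\|q_b-q_{b'}\|_2^2=\frac{2g}{g-1}\big(w-\mathbb E\|\bar q\|_2^2\big).\tag{11}$$

Since $\|\bar q\|_2^2\ge1/K$, we obtain $\Delta\le\Delta^*:=\frac{2g}{3g-1}(1-1/K)$. Since $\langle q_b,q_{b'}\rangle\ge0$, we also have $\Delta\le2(1-\Delta)$, that is, $\Delta\le2/3$.

If $K\ge3g$, uniform distributions on disjoint triples attain $2/3$.

If $K\le2g$, let $q_b(y)$ be $g$ times the length of $[\frac{b-1}g,\frac bg]\cap[\frac{y-1}K,\frac yK]$. Then $\bar q$ is uniform. At most $g+K-1$ of the numbers $q_b(y)$ are nonzero, and they sum to $g$. Hence

$$w\ge\frac g{g+K-1}=\frac1K+\frac{g-1}{g+K-1}\Big(1-\frac1K\Big)\ge\frac1K+\frac{g-1}{3g-1}\Big(1-\frac1K\Big)=1-\Delta^*.$$

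Shrink all $q_b$ towards the uniform distribution by a common factor until $w=1-\Delta^*$, and then permute them uniformly at random. By symmetry and the identity in (11), every quantity in (6) equals $\Delta^*$.

Finally, $\Delta_g\ge\Delta_{\max\{g,K\}}>\frac23(1-1/K)$. The last claim follows from Theorem 1. ∎

### B. Proof of Theorem 2(a)

Guessing has error $1-1/M$. For the converse, it suffices to construct a random model that lies in $\mathcal P_\epsilon$ with probability tending to one, and for which the laws of the data given $X=1,\dots,M$ are within $o(1)$ of each other in total variation. Put $\alpha=4\epsilon\le1$. By passing to subsequences, we need consider only two cases.

*Case 1: $n\epsilon^2/\sqrt K\to0$.* Let $L=2\lfloor K/2\rfloor$. For each label independently, draw uniform signs $\theta_1,\dots,\theta_{L/2}$. Let its elements be i.i.d., with probabilities $(1+\alpha\theta_b)/L$ and $(1-\alpha\theta_b)/L$ on the symbols $2b-1$ and $2b$. Any two labels are then at $\ell_1$ distance $\alpha(1+o_P(1))$.

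Let $\theta'$ be an independent copy of $\theta$. The chi-squared divergence of the mixture law of $m\le2n$ such elements from the uniform law satisfies

$$1+\chi^2=\mathbb E\Big(1+\frac{2\alpha^2}L\sum_b\theta_b\theta_b'\Big)^m\le\exp\Big(\frac{m^2\alpha^4}{L}\Big)\to1.$$

Given $X$, the data consist of $M$ independent samples of this kind. Their law is therefore within $o(1)$ of uniform.

*Case 2: $n\epsilon^2/\sqrt K$ is bounded away from zero.* Then $n\to\infty$, and $n/n_0\to0$ forces $n^3\epsilon^4/K^2\to0$. Dividing by $n^2\epsilon^4/K$ shows that $n/K\to0$.

Give each position its own block of $L=2\lfloor K/(2n)\rfloor$ symbols. Independently for each $k$, use one of the following constructions on its block, each with probability $1/2$.

1. Let $p_{ik}(y)=(1+\alpha\theta_{ik}(y))/L$, where the $\theta_{ik}$ are independent uniform sign vectors with zero sum.
2. Let all labels share one distribution, namely the empirical distribution of $M$ independent uniform symbols.

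The blocks are disjoint, so $\|\bar P_i-\bar P_j\|_1$ is an average of $n$ i.i.d. variables in $[0,8\epsilon]$ with mean $2\epsilon$. It exceeds $\epsilon$ with probability tending to one.

Let $\nu_i$ be the law of the entries $z=(z_0,\dots,z_M)$ at one position, given $X=i$. Under the first construction, $z$ has probability

$$L^{-(M+1)}\Big(1+\alpha^2\,\frac{L\mathbf 1\{z_0=z_i\}-1}{L-1}\Big).$$

The second construction does not depend on $i$. Hence $|\nu_i(z)-\nu_j(z)|\le\alpha^2L^{-(M+1)}$, and this difference vanishes except on the at most $2L^M$ tuples with $z_0\in\{z_i,z_j\}$.

Each such tuple has at most $M$ distinct entries, so the second construction gives $\nu_j(z)\ge\frac12L^{-M}M^{-(M+1)}$. Therefore

$$\chi^2(\nu_i\|\nu_j)\le4M^{M+1}\alpha^4/L^2.$$

The positions are independent given $X$. The Kullback–Leibler divergence between the laws of the data is thus $O(n\alpha^4/L^2)=O(n^3\epsilon^4/K^2)=o(1)$. Pinsker's inequality completes the proof. ∎
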